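\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Controllability and minimal time for the fractional heat equation with multiple impulses when $s<1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\partial_ty+(-\Delta)^sy=0$ with $0<s<1/2$, where $\Delta$ is the Dirichlet Laplacian of a bounded $C^2$ domain, under finitely many impulses that act on open regions at prescribed instants. The system is approximately controllable as soon as two of the regions intersect. It is not when the regions lie at positive distances from one another and their union is not dense. It is exactly null controllable when the regions cover the domain with a margin, and it is not when their union is not dense. In particular, two localized impulses can steer every state to zero, which no finite number can do for the heat equation. The main tool is an observation inequality at two instants. When two regions intersect and the union is not dense, we show that the logarithm of the cost of reaching a ball of radius $r\to0$ at time $T$ has the exact order $(T^{-1}\ln(1/r))^{1/(2s)}$. We give consequences for the minimal time problem, and prove a local unique continuation theorem from two instants for the integral fractional Laplacian in the same range of $s$.
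\end{abstract}

\section{Introduction}

An impulse control acts on a system only at isolated instants. For the heat equation, minimal time problems with one impulse were studied in \cite{DWZ,W}, and with several impulses in \cite{HY,XY}. In \cite{XY} each impulse has its own region. Two facts shape this theory. One impulse on any open set already gives approximate controllability (see \cite{PWX}), while finitely many localized impulses never give null controllability (see \cite{QW}). Neither fact depends on the number of impulses or on the relative position of their regions. We show that both fail for the fractional heat equation with $s<1/2$, where controllability is decided by the way in which the regions meet.

\subsection{Formulation of the Problem}

Let $\Omega\subset\mathbb R^N$, $N\geq1$, be a bounded connected open set with $C^2$ boundary, and let $\Delta$ be its Dirichlet Laplacian. Put
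\[
P:=(-\Delta)^{1/2},\qquad \alpha:=2s,\qquad A:=(-\Delta)^s=P^\alpha .
\]
Let $\{e_n\}_{n\geq1}$ be an orthonormal basis of $L^2(\Omega)$ with $Pe_n=\mu_ne_n$ and $0<\mu_1\leq\mu_2\leq\cdots$. We write $\Pi_\mu$ for the orthogonal projection onto the span of the $e_n$ with $\mu_n\leq\mu$. States and controls are real valued. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and its inner product $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex functions. For $\omega\subset\Omega$, we regard $L^2(\omega)$ as a subspace of $L^2(\Omega)$ and set $\|f\|_\omega:=\|\chi_\omega f\|$. The symbol $B_r(0)$, $r\geq0$, denotes a closed ball of $L^2(\Omega)$, and $B(x,\delta)$ an open ball of $\mathbb R^N$.

Fix instants $0<\tau_1<\tau_2<\cdots\to+\infty$ and nonempty open sets $\omega_j\subset\Omega$. A control is a sequence $u=(u_j)_{j\geq1}$ with $u_j\in L^2(\omega_j)$, and the controlled system is
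\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_ty+Ay=0 & \text{for } t\in(0,+\infty)\setminus\{\tau_j\}_{j\geq1},\\
y(\tau_j)=y(\tau_j^-)+u_j & \text{for each } j\geq1,\\
y(0)=y_0\in L^2(\Omega).
\end{array}\right.
\end{equation}
The case $s=1$ is the system of \cite{XY}. For $T\in[\tau_k,\tau_{k+1})$ the solution is
\[
y(T;y_0,u)=e^{-TA}y_0+\sum_{j=1}^ke^{-(T-\tau_j)A}u_j .
\]
Let $\mathcal R_T$ be the space of all states $y(T;0,u)$, and let $\mathcal N_T$ be the space of all $y_0$ such that $y(T;y_0,u)=0$ for some $u$. The system is \emph{approximately controllable} at $T$ if $\mathcal R_T$ is dense, and \emph{null controllable} at $T$ if $\mathcal N_T=L^2(\Omega)$.

Set $\|u\|_\infty:=\sup_j\|u_j\|$ and $\mathcal U_M:=\{u:\|u\|_\infty\leq M\}$. Given $y_0$ and $r\geq0$, the minimal time and minimal norm problems are
\begin{align*}
({\rm TP})_M\qquad & t^*(M):=\inf\{t\geq0:\ y(t;y_0,u)\in B_r(0)\text{ for some }u\in\mathcal U_M\},\\
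({\rm NP})_T\qquad & N^*(T):=\inf\{\|u\|_\infty:\ y(T;y_0,u)\in B_r(0)\},
\end{align*}
with $\inf\varnothing=+\infty$. We use the following terms, the first two as in \cite{XY}.
\begin{itemize}
\item[(i)] An \emph{optimal control} for $({\rm TP})_M$ is a $u\in\mathcal U_M$ such that $y(t^*(M);y_0,u)\in B_r(0)$ and $u_j=0$ whenever $\tau_j>t^*(M)$.
\item[(ii)] It has \emph{minimal norm} if it minimizes $\|\cdot\|_\infty$ among the optimal controls.
\item[(iii)] The \emph{cost} $\mathcal C_T(r)$ is the supremum of $N^*(T)$ over $\|y_0\|\leq1$.
\end{itemize}

\subsection{Main Results}

For comparison, we first record that the whole range $s\geq1/2$ behaves like the heat equation. This is a standard consequence of analyticity, proved in the Appendix.

\begin{proposition}\label{large}
Let $s\geq1/2$. Then \eqref{sys} is approximately controllable at every $T>\tau_1$, even if only the first impulse is used. If no $\omega_j$ is dense in $\Omega$, then $\mathcal N_T=\{0\}$ for every $T$.
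\end{proposition}

For $s<1/2$ we need four conditions on the first $k$ regions.
\begin{itemize}
\item[$(O_k)$] \emph{Overlap}: $\omega_i\cap\omega_j\neq\varnothing$ for some $1\leq i<j\leq k$.
\item[$(C_k)$] \emph{Covering with a margin}: there is $\delta>0$ such that each set $B(x,\delta)\cap\Omega$, $x\in\Omega$, lies in one of $\omega_1,\dots,\omega_k$.
\item[$(H_k)$] \emph{Hole}: $\omega_1\cup\dots\cup\omega_k$ is not dense in $\Omega$.
\item[$(S_k)$] \emph{Separation}: $(H_k)$ holds, and $\dist(\omega_i,\omega_j)>0$ for all $1\leq i<j\leq k$.
\end{itemize}
For example, $(C_k)$ holds if $\omega_j=U_j\cap\Omega$, where $U_1,\dots,U_k$ is an open cover of $\overline\Omega$.

\begin{theorem}\label{main}
Let $0<s<1/2$, $k\geq1$ and $T\in[\tau_k,\tau_{k+1})$.
\begin{itemize}
\item[(1)] Under $(O_k)$, the system \eqref{sys} is approximately controllable at $T$. Under $(S_k)$ it is not, and the closure of $\mathcal R_T$ has infinite codimension.
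\item[(2)] Under $(C_k)$, the system is null controllable at $T$, by controls that depend linearly and continuously on $y_0$. Under $(H_k)$ it is not, and $\mathcal N_T$ is meagre.
\end{itemize}
\end{theorem}

We comment on this theorem and on earlier work.
\begin{itemize}
\item No assumption is made on the instants. Two impulses in one small ball give approximate controllability, whereas any finite number of impulses in separated regions do not. If $\Omega=(0,1)$, $\omega_1=(0,0.6)$ and $\omega_2=(0.4,1)$, then every state can be steered exactly to zero at $\tau_2$.
\item The theorem leaves out only borderline configurations. For approximate controllability, these are disjoint regions of which two touch, and a single dense region. For null controllability, they are the regions with dense union that fail $(C_k)$.
\item Controls that act at all times on a fixed region have been studied extensively. Null controllability holds for $s>1/2$ \cite{MZ,Mi}. For $s<1/2$, Koenig \cite{K} showed that it fails on $\mathbb R$ and on the torus when the region is not dense, and our proof of the last assertion adapts his use of wave packets. Positive null controllability results in this range, for very thick subsets of $\mathbb R^N$, are in \cite{AK}. Approximate controllability is treated in \cite{BWZ,RS}. The uniform cost theorem of \cite{AM} assumes quasi-analytic smoothing, which excludes $s<1/2$. We know of no earlier positive result for $s<1/2$ with finitely many localized impulses on a bounded domain.
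\item Covering conditions are known for heat equations with memory, both for moving controls \cite{CZZ} and for observation at finitely many instants \cite{MWZ}. Those flows smooth by only finitely many derivatives, while $e^{-tA}$ is infinitely smoothing.
\end{itemize}

Both positive assertions of Theorem \ref{main} rest on the following inequality.

\begin{theorem}\label{two}
Let $\omega\subset\Omega$ be open and nonempty. There is $C_0=C_0(\Omega,\omega)>0$ with the following property. For each $0<s<1/2$ and $d>0$ there is $\mu_*>0$ such that
\begin{equation}\label{twoineq}
\|\Pi_\mu f\|\leq e^{C_0\mu}\big(\|f\|_\omega+\|e^{-dA}f\|_\omega\big)+e^{-\mu}\|f\|
\end{equation}
for all $\mu\geq\mu_*$ and $f\in L^2(\Omega)$. In particular, if $f$ and $e^{-dA}f$ both vanish on $\omega$, then $f=0$.
\end{theorem}

\begin{itemize}
\item The constant in \eqref{twoineq} has the same form as in the Lebeau--Robbiano spectral inequality (see \cite{LR,PWX}), but the observed function is not truncated in frequency. This matters because the dissipation $e^{-t\mu^\alpha}$ is too weak to absorb a truncation error multiplied by $e^{C_0\mu}$.
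\item The last assertion says that $e^{-dA}$ is \emph{antilocal}. Antilocality of $(-\Delta)^s$ itself goes back to Riesz; see \cite{GSU}, the quantitative results in \cite{RS}, and the extension to finite sums of powers in \cite{FL}. It gives uniqueness from $\omega\times(0,d)$, but does not apply to two instants.
\item The closest earlier result is Murata's criterion \cite{Mu} for the antilocality of functions of the Laplacian on $\mathbb R^N$. It is qualitative and concerns symbols with analytic continuations of polynomial growth; the symbol $e^{-d\zeta^\alpha}$ has such growth on the slit plane only for $s\leq1/4$. We borrow from it the idea of comparing two branches of the symbol.
\end{itemize}

Inequality \eqref{twoineq} gives the correct order of the cost.

\begin{theorem}\label{cost}
Let $0<s<1/2$ and $T\in[\tau_k,\tau_{k+1})$, and put $\nu_T(r):=(T^{-1}\ln(1/r))^{1/(2s)}$. There are $c_0,C_0>0$, depending only on $\Omega,\omega_1,\dots,\omega_k$, such that
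\[
\limsup_{r\to0^+}\frac{\ln\mathcal C_T(r)}{\nu_T(r)}\leq C_0\ \text{ under }(O_k),
\qquad
\liminf_{r\to0^+}\frac{\ln\mathcal C_T(r)}{\nu_T(r)}\geq c_0\ \text{ under }(H_k).
\]
\end{theorem}

The lower bound also holds for controls that act on $\omega_1\cup\dots\cup\omega_k$ during all of $(0,T)$; see Remark \ref{cont}. On this scale, two overlapping impulses are as efficient as a control in continuous time.

For the heat equation with $r>0$, Xin and Yan \cite{XY} proved that $t^*(M)\to\tau_1$ as $M\to\infty$, unless the free solution reaches the target earlier. For $s<1/2$, the role of $\tau_1$ passes to the first instant of overlap or of covering.

\begin{theorem}\label{time}
Let $0<s<1/2$ and $k\geq2$.
\begin{itemize}
\item[(1)] Assume $(S_{k-1})$ and $(O_k)$. For each $y_0$ outside a closed subspace of infinite codimension, there is $r_0>0$ such that, if $0<r<r_0$, then $t^*(M)=\tau_k$ for all sufficiently large $M$.
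\item[(2)] Assume $(H_{k-1})$ and $(C_k)$, and let $r=0$. There is $C>0$ such that, for each $y_0$ outside a meagre subspace, $t^*(M)=\tau_k$ for all $M\geq C\|y_0\|$.
\item[(3)] Assume that any two of $\omega_1,\dots,\omega_k$ intersect, that $r>0$, and that $t^*(M)\in[\tau_k,\tau_{k+1})$. Then $({\rm TP})_M$ has a unique optimal control with minimal norm $\widetilde u$, and $\|\widetilde u_j\|=\|\widetilde u\|_\infty$ for all $j\leq k$ with at most one exception.
\end{itemize}
\end{theorem}

Uniqueness from two instants does not depend on the spectral definition of the operator. For the integral fractional Laplacian $(-\Delta_{\mathbb R^N})^s$ it is a local property.

\begin{theorem}\label{local}
Let $0<s<1/2$, $d>0$, and let $D\subset\mathbb R^N$ be open and connected. Suppose that $v\in C([0,d];L^2(\mathbb R^N))$ satisfies $\partial_tv+(-\Delta_{\mathbb R^N})^sv=0$ in $D\times(0,d)$ in the sense of distributions. If $v(0)$ and $v(d)$ vanish on a common nonempty open subset of $D$, then both vanish on $D$.
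\end{theorem}

Section 2 proves Theorem \ref{two}. Section 3 treats the cost and then proves Theorem \ref{main}. Sections 4 and 5 contain the proofs of Theorems \ref{time} and \ref{local}. In Sections 2--5 we always have $0<\alpha<1$.

\section{Observation at two instants}

\subsection{Some properties of the resolvent}

We use two known facts. The first is the finite speed of propagation for the Dirichlet wave equation: for measurable $E,F\subset\Omega$,
\begin{equation}\label{speed}
\chi_E\cos(\sigma P)\chi_F=0\quad\text{if }|\sigma|<\dist(E,F).
\end{equation}
Using \eqref{speed} to localize functions of $P$ is the method of \cite{CGT}. The second fact concerns the \emph{ordinary} heat semigroup; see \cite{PWZ} and \cite[Theorem 2.1(i)]{PWX}.

\begin{lemma}\label{onetime}
For each nonempty open $B\subset\Omega$ there are $C_1>0$ and $\theta\in(0,1)$, depending only on $\Omega$ and $B$, such that
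\[
\|e^{t\Delta}f\|\leq e^{C_1(1+1/t)}\|e^{t\Delta}f\|_B^{\theta}\,\|f\|^{1-\theta}
\quad\text{for all }t>0,\ f\in L^2(\Omega).
\]
\end{lemma}

Fix $d>0$ and a ball $B(x_0,2\delta)\subset\omega$, and put $B:=B(x_0,\delta)$. In this section, $c$ and $C$ denote positive constants that depend only on $\Omega,\delta,\alpha,d$. Complex powers are principal. For $\psi\in L^2(B)$ with $\|\psi\|\leq1$, define
\[
m(\zeta):=e^{-d\zeta^\alpha},\qquad R_f(\zeta):=\langle(P^2-\zeta^2)^{-1}f,\psi\rangle .
\]
Note that $m(P)=e^{-dA}$, that $|m(\zeta)|\leq1$ for $\Re\zeta\geq0$, and that $R_f$ is even. We have
\begin{equation}\label{laplace}
(P^2-\zeta^2)^{-1}=\frac i\zeta\int_0^\infty e^{i\zeta\sigma}\cos(\sigma P)\,d\sigma\quad\text{for }\Im\zeta>0 .
\end{equation}
By \eqref{speed}, $\cos(\sigma P)\psi\in L^2(\omega)$ when $|\sigma|<\delta$. Splitting the integral at $\sigma=\delta$, we get
\begin{equation}\label{res}
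|R_f(\zeta)|\leq\|f\|_\omega+e^{-\delta|\Im\zeta|}\|f\|\quad\text{for }|\Im\zeta|\geq1 .
\end{equation}
The rate $\delta$ is too small to compete with $C_1$. The second observation will allow us to replace it by an arbitrarily large rate.

\begin{lemma}\label{Glemma}
Let $L\geq1$, $\|f\|=1$ and $g:=e^{-dA}f$, and assume that
\begin{equation}\label{small}
\|f\|_\omega+\|g\|_\omega\leq e^{-\delta L}.
\end{equation}
Then $G:=R_g-mR_f$ has only removable singularities in $\Sigma_L:=\{|\zeta|\leq L,\ |\arg\zeta|\leq7\pi/8\}$, and
\begin{equation}\label{Gbound}
|G(\zeta)|\leq C\exp\Big(dL^\alpha-\frac\delta4\Re\big(L^{3/7}\zeta^{4/7}-\zeta\big)\Big)\quad\text{for }\zeta\in\Sigma_L .
\end{equation}
\end{lemma}

\begin{proof}
{\itshape Step 1.} We show that
\begin{equation}\label{G1}
|G(\zeta)|\leq Ce^{dL^\alpha}e^{-\delta|\Im\zeta|}\quad\text{for }\zeta\in\Sigma_L .
\end{equation}
Expanding in eigenfunctions gives
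\[
G(\zeta)=\sum_{n\geq1}\frac{m(\mu_n)-m(\zeta)}{\mu_n-\zeta}\cdot\frac{\langle f,e_n\rangle\langle e_n,\psi\rangle}{\mu_n+\zeta},
\qquad \sum_{n\geq1}|\langle f,e_n\rangle\langle e_n,\psi\rangle|\leq1 .
\]
On $\Sigma_L$ we have $|\mu_n+\zeta|\geq\mu_1\sin(\pi/8)$. If $|\mu_n-\zeta|\geq\mu_1/2$, the difference quotient has modulus at most $4e^{dL^\alpha}/\mu_1$. Otherwise the segment from $\mu_n$ to $\zeta$ lies in $\{\Re z\geq\mu_1/2\}$, where $|m'|\leq d(\mu_1/2)^{\alpha-1}$. So the series converges uniformly on $\Sigma_L$. Its sum is continuous there, holomorphic in the interior, and bounded by $Ce^{dL^\alpha}$. This proves \eqref{G1} for $|\Im\zeta|\leq1$.

For $1\leq|\Im\zeta|\leq L$, \eqref{res} and \eqref{small} bound both $|R_f|$ and $|R_g|$ by $2e^{-\delta|\Im\zeta|}$. Since $|m|\leq e^{dL^\alpha}$ on $\Sigma_L$, \eqref{G1} follows.

{\itshape Step 2.} We apply the maximum modulus principle.

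Let $\Theta(\zeta):=L^{3/7}\zeta^{4/7}-\zeta$. On the rays $\arg\zeta=\pm7\pi/8$ we have $\Re\zeta^{4/7}=0$, and hence $\Re\Theta=\cot(\pi/8)|\Im\zeta|$. On the arc $\zeta=Le^{i\vartheta}$, $|\vartheta|\leq7\pi/8$,
\[
\Re\Theta=L\big(\cos(4\vartheta/7)-\cos\vartheta\big)\leq\frac37L|\vartheta|\leq\frac{3\pi/8}{\sin(\pi/8)}\,|\Im\zeta| .
\]
Thus $\Re\Theta\leq4|\Im\zeta|$ on $\partial\Sigma_L$. By \eqref{G1}, $|Ge^{\delta\Theta/4}|\leq Ce^{dL^\alpha}$ on $\partial\Sigma_L$, and therefore on $\Sigma_L$. This is \eqref{Gbound}.
\end{proof}

Since $R_f$ and $R_g$ are even and $m$ is not, $R_f$ can be recovered from $G$. For $\Re q>0$,
\begin{equation}\label{jump}
G(iq)-G(-iq)=J(q)R_f(iq),
\end{equation}
where, with $\kappa:=d\sin(\pi s)$,
\[
J(q):=m(-iq)-m(iq)=2i\,e^{-dq^\alpha\cos(\pi s)}\sin(\kappa q^\alpha).
\]
To avoid the zeros of $J$, set $p_l:=\big((l+\frac12)\pi/\kappa\big)^{1/\alpha}$ for $l=0,1,\dots$, and
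\[
\Gamma_p:=\{|q|=p,\ |\arg q|\leq\pi/3\}\cup\{|q|\geq p,\ \arg q=\pm\pi/3\}.
\]
If $q\in\Gamma_{p_l}$, then $w=\kappa q^\alpha$ satisfies either $|w|=(l+\frac12)\pi$ or $|\Im w|\geq\frac\pi2\sin(\pi\alpha/3)$. In both cases $\dist(w,\pi\mathbb Z)\geq c$. Hence, uniformly in $l$,
\begin{equation}\label{Jlow}
|J(q)|\geq ce^{-d|q|^\alpha}\quad\text{for }q\in\Gamma_{p_l}.
\end{equation}

\subsection{Proof of Theorem \ref{two}}

Let $C_1$ and $\theta$ be given by Lemma \ref{onetime} for the ball $B$, and put $c_1:=\cos(10\pi/21)>0$. Choose $\gamma$, $b$ and $\Lambda\geq b$, in this order, so that
\[
\theta\gamma=2C_1+2,\qquad b=\sqrt{2\gamma+2},\qquad \frac\delta4\big(c_1\Lambda^{3/7}-b\big)\geq\gamma+2 .
\]
These numbers depend only on $\Omega$ and $\omega$. By homogeneity we may take $\|f\|=1$.

{\itshape Step 1.} We show that, for all large $p=p_l$, condition \eqref{small} with $L=\Lambda p$ implies
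\begin{equation}\label{heatsmall}
\|e^{\Delta/p}f\|_B\leq e^{-\gamma p}.
\end{equation}
The substitution $z=q^2$ in the Cauchy formula for the heat semigroup gives
\begin{equation}\label{cauchy}
\langle e^{\Delta/p}f,\psi\rangle=\frac1{\pi i}\int_{\Gamma_p}e^{q^2/p}R_f(iq)\,q\,dq,
\end{equation}
with $\Gamma_p$ oriented upwards.

Suppose that $q\in\Gamma_p$ and $|q|\leq bp$. The points $\zeta=\pm iq$ lie in $\Sigma_L$, and they satisfy $|\arg\zeta|\leq5\pi/6$ and $p\leq|\zeta|\leq bp$. Hence $\Re(L^{3/7}\zeta^{4/7}-\zeta)\geq(c_1\Lambda^{3/7}-b)p$. From \eqref{Gbound}, \eqref{jump} and \eqref{Jlow} we obtain
\[
|R_f(iq)|\leq C\exp\big(2d(\Lambda p)^\alpha-(\gamma+2)p\big).
\]
Moreover $|e^{q^2/p}|\leq e^p$ on $\Gamma_p$.

On the rest of $\Gamma_p$ we have $\arg q^2=\pm2\pi/3$. There $|e^{q^2/p}|=e^{-|q|^2/(2p)}$ and $|R_f(iq)|\leq|\Im q^2|^{-1}\leq2|q|^{-2}$. So \eqref{cauchy} yields
\[
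|\langle e^{\Delta/p}f,\psi\rangle|\leq C(bp)^2e^{2d(\Lambda p)^\alpha-(\gamma+1)p}+\frac4\pi\int_{bp}^\infty e^{-x^2/(2p)}\,\frac{dx}x .
\]
For $p\geq1$, the last term is at most $2e^{-b^2p/2}=2e^{-(\gamma+1)p}$. Because $\alpha<1$, the right side is at most $e^{-\gamma p}$ once $p$ exceeds a threshold independent of $f$ and $\psi$. Taking the supremum over $\psi$ gives \eqref{heatsmall}.

{\itshape Step 2.} We deduce \eqref{twoineq}.

Let $p=p_l\geq1$ be large. If \eqref{small} holds with $L=\Lambda p$, then Lemma \ref{onetime} and \eqref{heatsmall} give
\[
\|\Pi_pf\|\leq e^p\|e^{\Delta/p}f\|\leq e^{p+2C_1p-\theta\gamma p}=e^{-p}.
\]
If it fails, then $\|\Pi_pf\|\leq1\leq e^{\delta\Lambda p}(\|f\|_\omega+\|e^{-dA}f\|_\omega)$. Since $p_l\to\infty$ and $p_{l+1}/p_l\to1$, each interval $[\mu,2\mu]$ with $\mu$ large contains some $p_l$. This proves \eqref{twoineq} with $C_0=2\delta\Lambda$. The last assertion follows by letting $\mu\to\infty$. \qed

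\section{Controllability and its cost}

For $T\in[\tau_k,\tau_{k+1})$ and $\varphi\in L^2(\Omega)$, put
\[
\mathcal O_T(\varphi):=\sum_{j=1}^k\|e^{-(T-\tau_j)A}\varphi\|_{\omega_j}.
\]
Then $\varphi\perp\mathcal R_T$ if and only if $\mathcal O_T(\varphi)=0$. The next lemma is the usual duality, and is proved in the Appendix.

\begin{lemma}\label{dual}
Let $M,r\geq0$. There is $u\in\mathcal U_M$ with $y(T;y_0,u)\in B_r(0)$ if and only if
\begin{equation}\label{dual1}
\langle y_0,e^{-TA}\varphi\rangle\leq M\mathcal O_T(\varphi)+r\|\varphi\|\quad\text{for all }\varphi\in L^2(\Omega).
\end{equation}
Consequently $N^*(T)$ is attained when it is finite, and $\mathcal C_T(r)\leq M$ if and only if
\begin{equation}\label{dual2}
\|e^{-TA}\varphi\|\leq M\mathcal O_T(\varphi)+r\|\varphi\|\quad\text{for all }\varphi\in L^2(\Omega).
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{cost}}

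{\itshape Step 1.} The upper bound.

Let $i<j\leq k$ be such that $\omega:=\omega_i\cap\omega_j\neq\varnothing$. Apply Theorem \ref{two} with $d=\tau_j-\tau_i$ and $f=e^{-(T-\tau_j)A}\varphi$. For large $\mu$ we get
\[
\|e^{-TA}\varphi\|\leq\|\Pi_\mu f\|+e^{-T\mu^\alpha}\|\varphi\|\leq e^{C_0\mu}\mathcal O_T(\varphi)+2e^{-T\mu^\alpha}\|\varphi\| .
\]
For small $r$, choose $\mu$ with $2e^{-T\mu^\alpha}=r$. Then $\mathcal C_T(r)\leq e^{C_0\mu}$ by Lemma \ref{dual}, and $\mu/\nu_T(r)\to1$ as $r\to0$.

{\itshape Step 2.} Wave packets that avoid the regions.

Assume $(H_k)$, and put $\widehat\omega:=\omega_1\cup\dots\cup\omega_k$. Choose a ball $B_0\subset\Omega$ with $\delta:=\dist(B_0,\widehat\omega)>0$, and set $c_0:=\frac12\ln(1+\delta^2)$. For large $\mu$ we construct $\varphi_\mu$ such that
\begin{equation}\label{packet}
\|\varphi_\mu\|\leq1,\qquad\|e^{-TA}\varphi_\mu\|\geq\tfrac12e^{-T\mu^\alpha},\qquad\sup_{t\geq0}\|e^{-tA}\varphi_\mu\|_{\widehat\omega}\leq Ce^{-c_0\mu}.
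\end{equation}

Fix a nonzero $\xi\in C_c^\infty(B_0)$, and let $w_\mu$ be the function $\xi(x)\cos(\mu x_1)$ normalized in $L^2(\Omega)$. Then $\|(P^2-\mu^2)w_\mu\|\leq C_2\mu$ with $C_2$ independent of $\mu$, and so $\|(P-\mu)w_\mu\|\leq C_2$. Thus the spectral projection of $w_\mu$ on $I_\mu:=[\mu-2C_2,\mu+2C_2]$ has norm at least $\sqrt3/2$. Define
\[
F_t(\lambda):=(\lambda/\mu)^\mu e^{\mu-\lambda-t\lambda^\alpha},\qquad\varphi_\mu:=F_0(P)w_\mu,
\]
so that $e^{-tA}\varphi_\mu=F_t(P)w_\mu$. We have $0\leq F_0\leq1$ on $[0,\infty)$, and $\sup_{I_\mu}|e^{T\mu^\alpha}F_T-1|\to0$ as $\mu\to\infty$. This gives the first two estimates in \eqref{packet}.

For the third, let $\widetilde F_t(\sigma):=\Re\int_0^\infty F_t(\lambda)e^{i\sigma\lambda}d\lambda$, $\sigma\geq0$. Rotate the path to $\lambda=(1+i\delta)x$, $x>0$. Since $|e^{-t\lambda^\alpha}|\leq1$ in the right half-plane,
\[
|\widetilde F_t(\sigma)|\leq(1+\delta^2)^{(\mu+1)/2}\,\Gamma(\mu+1)(e/\mu)^\mu\,(1+\delta\sigma)^{-\mu-1}.
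\]
So $\widetilde F_t$ is integrable, and $F_t(P)=\frac2\pi\int_0^\infty\widetilde F_t(\sigma)\cos(\sigma P)\,d\sigma$. By \eqref{speed} and Stirling's formula,
\[
\|F_t(P)w_\mu\|_{\widehat\omega}\leq\int_\delta^\infty|\widetilde F_t(\sigma)|\,d\sigma\leq\frac{\Gamma(\mu)(e/\mu)^\mu}{\delta}(1+\delta^2)^{(1-\mu)/2}\leq Ce^{-c_0\mu}.
\]

{\itshape Step 3.} The lower bound.

For small $r$, choose $\mu$ with $e^{-T\mu^\alpha}=4r$. If $\mathcal C_T(r)\leq M$, then \eqref{dual2} and \eqref{packet} give $2r\leq CkMe^{-c_0\mu}+r$. Hence $\mathcal C_T(r)\geq re^{c_0\mu}/(Ck)$. As $r\to0$, we have $\mu/\nu_T(r)\to1$ and $\ln(1/r)=o(\mu)$. The lower bound follows. \qed

\begin{remark}\label{cont}
The last estimate in \eqref{packet} is uniform in $t$. So Step 3 applies equally to the equation $\partial_ty+Ay=u$, with $u$ measured in $L^1(0,T;L^2(\widehat\omega))$.
\end{remark}

\subsection{Cutoff operators adapted to the semigroup}

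Multiplication by a smooth function need not preserve the range of $e^{-tA}$, whose elements satisfy infinitely many boundary conditions. We use instead averages of characteristic functions along the wave flow. For $F\subset\Omega$, write $F^\delta:=\{x\in\Omega:\dist(x,F)<\delta\}$.

Fix $\beta\in(\alpha,1)$ and $\delta>0$. Since $1/\beta>1$, there is a real even Gevrey function $\eta_0\in C_c^\infty(-\delta/2,\delta/2)$ with integral $1$ and $\|\eta_0^{(l)}\|_{L^1}\leq C^{l+1}(l!)^{1/\beta}$ for all $l\geq0$. The function $\eta:=\eta_0*\eta_0$ satisfies bounds of the same form. Recall that
\begin{equation}\label{optim}
\inf_{l\geq0}C^{l+1}(l!)^{1/\beta}x^{-l}\leq C'e^{-cx^\beta}\quad\text{for }x>0 .
\end{equation}
Integration by parts therefore shows that
\begin{equation}\label{h}
h(\lambda):=\int_{\mathbb R}\eta_0(\sigma)\cos(\sigma\lambda)\,d\sigma\quad\text{satisfies}\quad|h(\lambda)|\leq Ce^{-c|\lambda|^\beta}.
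\end{equation}
For measurable $F\subset\Omega$, define the bounded self-adjoint operator
\[
X_F:=2\int_{\mathbb R}\eta(\sigma)\cos(\sigma P)\,\chi_F\cos(\sigma P)\,d\sigma-h(2P)\,\chi_F\,h(2P).
\]

\begin{lemma}\label{cut}
\begin{itemize}
\item[(i)] The map $F\mapsto X_F$ is finitely additive, and $X_\Omega=I$.
\item[(ii)] $\Ran X_F\subset L^2(F^\delta)$.
\item[(iii)] For each $F$ and $t\geq0$ there is a compact operator $K$ on $L^2(\Omega)$ such that $X_Fe^{-tA}=e^{-tA}(X_F+K)$.
\end{itemize}
\end{lemma}

\begin{proof}
Additivity is clear. The cosine transform of $\eta$ is $h^2$, so $2\int\eta(\sigma)\cos^2(\sigma P)\,d\sigma=I+h(2P)^2$. This proves (i). Both terms of $X_F$ involve only wave times in $(-\delta,\delta)$, so (ii) follows from \eqref{speed}.

For (iii), let $Q_a$ be the spectral projection of $P$ on $[a,a+1)$, $a=0,1,\dots$. Each $Q_a$ has finite rank.

{\itshape Step 1.} We show that
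\begin{equation}\label{blocks}
\|Q_aX_FQ_b\|\leq Ce^{-c|a-b|^\beta}.
\end{equation}
We may suppose that $a\neq b$. For the second term of $X_F$, the bound follows from \eqref{h}. In the first term, write the cosines as sums of exponentials. This gives four integrals
\[
\frac12\int_{\mathbb R}e^{i\sigma(\epsilon a+\epsilon'b)}\eta(\sigma)W(\sigma)\,d\sigma,\qquad
W(\sigma):=e^{i\epsilon\sigma(P-a)}Q_a\chi_FQ_be^{i\epsilon'\sigma(P-b)},
\]
with $\epsilon,\epsilon'\in\{\pm1\}$. Since $\|W^{(l)}\|\leq2^l$, the Leibniz rule gives $\|(\eta W)^{(l)}\|_{L^1}\leq C^{l+1}(l!)^{1/\beta}$, uniformly in $a$ and $b$. Also $|\epsilon a+\epsilon'b|\geq|a-b|$. Integrating by parts $l$ times and using \eqref{optim}, we obtain \eqref{blocks}.

{\itshape Step 2.} We construct $K$.

Set $K_{ab}:=e^{tA}Q_aX_FQ_be^{-tA}-Q_aX_FQ_b$ and $\varepsilon_a:=e^{t((a+1)^\alpha-a^\alpha)}-1$. Then $\varepsilon_a\to0$ as $a\to\infty$, and $\|e^{\pm t(A-a^\alpha)}Q_a-Q_a\|\leq\varepsilon_a$. Hence
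\[
\|K_{ab}\|\leq\Big(\big|e^{t(a^\alpha-b^\alpha)}-1\big|+e^{t(a^\alpha-b^\alpha)}(\varepsilon_a+\varepsilon_b+\varepsilon_a\varepsilon_b)\Big)\|Q_aX_FQ_b\| .
\]
We have $|a^\alpha-b^\alpha|\leq|a-b|^\alpha$, and $(b+n)^\alpha-b^\alpha\to0$ as $b\to\infty$ for each $n\in\mathbb Z$. With \eqref{blocks}, this gives
\[
\sup_b\|K_{b+n,b}\|\leq Ce^{t|n|^\alpha-c|n|^\beta},\qquad\lim_{b\to\infty}\|K_{b+n,b}\|=0 .
\]
For fixed $n$, the finite rank blocks $K_{b+n,b}$ act on mutually orthogonal subspaces and have mutually orthogonal ranges. So their sum over $b\geq\max(0,-n)$ is compact, with norm $\sup_b\|K_{b+n,b}\|$. Since $\beta>\alpha$, these norms are summable in $n$. Thus $K:=\sum_n\sum_bK_{b+n,b}$ is compact. By construction, $Q_ae^{-tA}(X_F+K)Q_b=Q_aX_Fe^{-tA}Q_b$ for all $a$ and $b$, which proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{main}}

{\itshape Step 1.} $(O_k)$ implies approximate controllability.

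Let $\varphi\perp\mathcal R_T$, and let $i<j\leq k$ with $\omega_i\cap\omega_j\neq\varnothing$. Both $f:=e^{-(T-\tau_j)A}\varphi$ and $e^{-(\tau_j-\tau_i)A}f$ vanish on $\omega_i\cap\omega_j$. Theorem \ref{two} gives $f=0$. The semigroup is injective, so $\varphi=0$.

{\itshape Step 2.} $(S_k)$ implies that $\overline{\mathcal R_T}$ has infinite codimension.

Choose a ball $\omega_0\subset\Omega$ and $\delta>0$ such that the mutual distances of $\omega_0,\omega_1,\dots,\omega_k$ exceed $4\delta$. Put $t_0:=0$ and $t_j:=T-\tau_j$ for $j\geq1$. For $0\leq j\leq k$, let $V_j$ be the closure of $e^{-t_jA}L^2(\omega_j)$, let $E_j$ be the orthogonal projection onto $V_j$, and let $X_j:=X_{\omega_j^\delta}$.

By Lemma \ref{cut}(i) and (ii), the functions in the range of $I-X_j=X_{\Omega\setminus\omega_j^\delta}$ vanish on $\omega_j$. By (iii), there is then a compact $K_j$ with
\[
\chi_{\omega_j}e^{-t_jA}=\chi_{\omega_j}X_je^{-t_jA}=\chi_{\omega_j}e^{-t_jA}(X_j+K_j).
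\]
The kernel of $\chi_{\omega_j}e^{-t_jA}$ is $V_j^\perp$, so $E_j=E_j(X_j+K_j)$. For $i\neq j$, the self-adjoint operators $X_i$ and $X_j$ have orthogonal ranges, by (ii). Hence $X_iX_j=0$, and
\begin{equation}\label{orth}
E_iE_j=E_i(X_i+K_i)(X_j+K_j^*)E_j\quad\text{is compact for }i\neq j .
\end{equation}

Consider the map $Z:V_1\times\dots\times V_k\to L^2(\Omega)$ given by $Z(v_1,\dots,v_k)=\sum_jv_j$. By \eqref{orth}, $Z^*Z$ is the identity plus a compact operator. Thus $Z$ has closed range, and this range is $\overline{\mathcal R_T}$. Again by \eqref{orth}, $E_0Z$ is compact. The open mapping theorem shows that $E_0$ is compact on $\overline{\mathcal R_T}$. If this space had finite codimension, $E_0$ would be compact on $L^2(\Omega)$. That is false, since $E_0=\chi_{\omega_0}$.

{\itshape Step 3.} $(C_k)$ implies null controllability.

If $k=1$, then $\omega_1=\Omega$ and we take $u_1=-e^{-\tau_1A}y_0$. For $k\geq2$ we argue by compactness and uniqueness, in the manner of \cite{BLR}.

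Take $\delta$ from $(C_k)$. The relatively closed sets $\{x\in\Omega:B(x,\delta)\cap\Omega\subset\omega_j\}$ cover $\Omega$. So there is a measurable partition $F_1,\dots,F_k$ of $\Omega$ with $F_j^\delta\subset\omega_j$. Given $z\in L^2(\Omega)$, Lemma \ref{cut} shows that
\[
u_j:=-X_{F_j}e^{-\tau_jA}z=-e^{-\tau_jA}(X_{F_j}+K_j)z,\qquad1\leq j\leq k,
\]
belongs to $L^2(\omega_j)$, where $K_j$ is compact. Since $\sum_jX_{F_j}=I$, this control gives
\[
y(T;y_0,u)=e^{-TA}\big(y_0-(I+K)z\big),\qquad K:=K_1+\dots+K_k .
\]
Therefore $\mathcal N_T$ contains $\Ran(I+K)$, which is closed and has finite codimension. It follows that $\mathcal N_T$ is closed.

Let $v\perp\mathcal N_T$. Since $\Omega$ is connected and is the union of $\omega_1,\dots,\omega_k$, there are $i<j\leq k$ and a ball $B$ with $\overline B\subset\omega_i\cap\omega_j$. For small $\varepsilon>0$, \eqref{speed} shows that $h(\varepsilon P)$ maps $L^2(B)$ into $L^2(\omega_i\cap\omega_j)$. By \eqref{h}, the operators $e^{\tau_lA}h(\varepsilon P)$ are bounded and self-adjoint. For $\psi\in L^2(B)$ and $l\in\{i,j\}$, the initial state $e^{\tau_lA}h(\varepsilon P)\psi$ is steered to zero by the single impulse $u_l=-h(\varepsilon P)\psi$. It is thus orthogonal to $v$. This means that both
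\[
f:=e^{\tau_jA}h(\varepsilon P)v\qquad\text{and}\qquad e^{-(\tau_j-\tau_i)A}f
\]
vanish on $B$. By Theorem \ref{two}, $f=0$, and so $h(\varepsilon P)v=0$. Letting $\varepsilon\to0$ gives $v=0$. Hence $\mathcal N_T=L^2(\Omega)$.

To make the control linear and continuous in $y_0$, use a bounded right inverse of $I+K$ on $\Ran(I+K)$, and choose one null control for each vector in a basis of the finite dimensional space $\Ran(I+K)^\perp$.

{\itshape Step 4.} $(H_k)$ implies that $\mathcal N_T$ is meagre.

For $n\geq1$, let $\mathcal N_{T,n}$ be the set of $y_0$ that can be steered to zero at $T$ by a control in $\mathcal U_n$. These sets have union $\mathcal N_T$. They are convex and symmetric, and they are closed by Lemma \ref{dual}. If one of them had an interior point, it would contain a ball centered at $0$. Then $\mathcal C_T(r)\leq\mathcal C_T(0)<\infty$ for all $r$, contrary to Theorem \ref{cost}. So $\mathcal N_T$ is meagre, and it differs from $L^2(\Omega)$ by Baire's theorem. \qed

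\section{Properties of the minimal time problem}

The semigroup is contractive. So a state that enters $B_r(0)$ stays there if all later impulses are set to zero. We use this in each part of the proof.

\begin{proof}[Proof of Theorem \ref{time}]
Let $\mathcal R'$ and $\mathcal N'$ be the spaces $\mathcal R_{\tau_k}$ and $\mathcal N_{\tau_k}$ of the system obtained by deleting the $k$-th impulse. Theorem \ref{main} applies to that system with $k-1$ in place of $k$. If $t^*(M)<\tau_k$ for some $M$, then
\begin{equation}\label{early}
\|e^{-\tau_kA}y_0+z\|\leq r\quad\text{for some }z\in\mathcal R'.
\end{equation}

{\itshape Step 1.} We prove (1).

By $(S_{k-1})$, the space $(\mathcal R')^\perp$ has infinite dimension. Since $e^{-\tau_kA}$ is injective, the closed subspace
\[
Y:=\{y_0:e^{-\tau_kA}y_0\in\overline{\mathcal R'}\}=\big(e^{-\tau_kA}(\mathcal R')^\perp\big)^\perp
\]
has infinite codimension. For $y_0\notin Y$, put $r_0:=\dist(e^{-\tau_kA}y_0,\mathcal R')>0$. If $0<r<r_0$, then \eqref{early} fails, and so $t^*(M)\geq\tau_k$ for every $M$. By $(O_k)$, the original system has $N^*(\tau_k)<\infty$. Hence $t^*(M)=\tau_k$ for all $M\geq N^*(\tau_k)$.

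{\itshape Step 2.} We prove (2).

By $(H_{k-1})$, the subspace $\mathcal N'$ is meagre. If $y_0\notin\mathcal N'$ and $r=0$, then \eqref{early} fails, and so $t^*(M)\geq\tau_k$. By $(C_k)$, there is a null control at $\tau_k$ with $\|u\|_\infty\leq C\|y_0\|$. This gives (2).

{\itshape Step 3.} We prove (3).

Put $T:=t^*(M)$. Inequality \eqref{dual1} holds at every time in $(T,\tau_{k+1})$, and by continuity at $T$. So $M_1:=N^*(T)\leq M$, and this infimum is attained. Thus an optimal control with minimal norm $\widetilde u$ exists, and $\|\widetilde u\|_\infty=M_1$. If $M_1=0$ there is nothing more to prove, so let $M_1>0$.

The convex set $\mathcal A:=\{y(T;y_0,u):u\in\mathcal U_{M_1}\}$ does not meet the interior of $B_r(0)$. Otherwise a control $(1-\varepsilon)u$ of norm less than $M_1$ would reach the target. Hence $z:=y(T;y_0,\widetilde u)$ has norm $r$ and is the unique element of least norm in $\mathcal A$. In particular, $z$ does not depend on $\widetilde u$, and $\langle z,z'-z\rangle\geq0$ for all $z'\in\mathcal A$. Varying one impulse at a time gives the maximum condition
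\[
\langle\widetilde u_j,\varphi_j\rangle=M_1\|\varphi_j\|_{\omega_j},\qquad\varphi_j:=-e^{-(T-\tau_j)A}z,\quad1\leq j\leq k .
\]
Since $z\neq0$ and any two regions intersect, Theorem \ref{two} shows that $\|\varphi_j\|_{\omega_j}=0$ for at most one $j$. For every other $j$,
\[
\widetilde u_j=M_1\,\chi_{\omega_j}\varphi_j/\|\varphi_j\|_{\omega_j}.
\]
The remaining impulse, if there is one, is determined by the equation $y(T;y_0,\widetilde u)=z$ and the injectivity of the semigroup.
\end{proof}

\section{The integral fractional Laplacian}

In this section $P:=(-\Delta_{\mathbb R^N})^{1/2}$, and norms and pairings are taken over $\mathbb R^N$. We keep the notation $m$, $J$ and $R_f$ of Section 2. Formulas \eqref{speed}, \eqref{laplace} and \eqref{res} remain valid.

We use Carlson's theorem in the following form \cite[\S5.8]{T}: a bounded holomorphic function on a closed half-plane that decays exponentially along the boundary line is zero. Theorems of this type were applied to fractional Laplacians in \cite{FL}.

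\begin{proof}[Proof of Theorem \ref{local}]
Let $D_0$ be the open set of points of $D$ near which both $v(0)$ and $v(d)$ vanish. Let $x_0\in D_0$, and let $\rho>0$ satisfy $\overline{B(x_0,\rho)}\subset D$. We claim that $B(x_0,\rho)\subset D_0$. The claim implies that $D_0$ is closed in $D$, and hence that $D_0=D$.

Choose $\delta\in(0,\rho)$ with $B(x_0,2\delta)\subset D_0$ and $\overline{B(x_0,\rho+\delta)}\subset D$. Fix $\psi\in C_c^\infty(B(x_0,\delta))$ with $\|\psi\|\leq1$. Constants below may depend on $v$ and $\psi$.

{\itshape Step 1.} We test the equation against the resolvent.

For $w\in H^1(\mathbb R^N)$ and $\zeta\notin(-\infty,0]$, put
\[
\ell_\zeta(w):=\langle v(d),w\rangle-m(\zeta)\langle v(0),w\rangle+\int_0^de^{-(d-t)\zeta^\alpha}\langle v(t),(P^\alpha-\zeta^\alpha)w\rangle\,dt .
\]
Then $|\ell_\zeta(w)|\leq Ce^{2d|\zeta|^\alpha}\|w\|_{H^1}$. If $w$ has compact support in $D$, the equation gives $\frac{d}{dt}\langle v,w\rangle=-\langle v,P^\alpha w\rangle$, and so $\ell_\zeta(w)=0$.

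Take $w=(P^2-\zeta^2)^{-1}\psi$ with $|\Im\zeta|\geq1$, and split the integral \eqref{laplace} at $\sigma=\rho$. The first part is supported in $\overline{B(x_0,\rho+\delta)}$. The second has $H^1$ norm at most $Ce^{-\rho|\Im\zeta|}$. Therefore
\begin{equation}\label{localid}
\big|R_{v(d)}(\zeta)-m(\zeta)R_{v(0)}(\zeta)+H(\zeta)\big|\leq Ce^{2d|\zeta|^\alpha-\rho|\Im\zeta|}\quad\text{for }|\Im\zeta|\geq1,
\end{equation}
where
\[
H(\zeta):=\int_0^de^{-(d-t)\zeta^\alpha}\Big\langle v(t),\frac{P^\alpha-\zeta^\alpha}{P^2-\zeta^2}\,\psi\Big\rangle\,dt .
\]

{\itshape Step 2.} We show that $H=0$.

The multiplier $(\lambda^\alpha-\zeta^\alpha)/(\lambda^2-\zeta^2)$ is holomorphic in $\zeta\notin(-\infty,0]$, and it is bounded in $\lambda\geq0$, locally uniformly in $\zeta$. So $H$ is holomorphic on the slit plane. If $\Re\zeta\geq1$, then $|\lambda+\zeta|\geq1$ and
\[
\Big|\frac{\lambda^\alpha-\zeta^\alpha}{\lambda-\zeta}\Big|\leq\alpha\int_0^1|(1-x)\lambda+x\zeta|^{\alpha-1}dx\leq\alpha\int_0^1x^{\alpha-1}dx=1 .
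\]
Hence $H$ is bounded on $\{\Re\zeta\geq1\}$. On the line $\Re\zeta=1$, \eqref{res} and \eqref{localid} give $|H(\zeta)|\leq Ce^{-\delta|\Im\zeta|}$, since $\rho>\delta$ and $\alpha<1$. By Carlson's theorem and analytic continuation, $H=0$ on the slit plane.

{\itshape Step 3.} We prove the claim.

Let $\arg q=\pm\pi/3$ with $|q|$ large, so that $\Re q=|q|/2$. Apply \eqref{localid} at $\zeta=iq$ and at $\zeta=-iq$, subtract, and use \eqref{Jlow}. This bounds $R_{v(0)}(iq)$, and then \eqref{localid} bounds $R_{v(d)}(iq)$. For $f\in\{v(0),v(d)\}$ we obtain
\begin{equation}\label{rays}
|R_f(iq)|\leq Ce^{4d|q|^\alpha-\rho\Re q}.
\end{equation}
By \eqref{laplace}, $qR_f(iq)$ is the Laplace transform of the bounded continuous function $a(\sigma):=\langle\cos(\sigma P)f,\psi\rangle$. For $0<\rho'<\rho$, the function
\[
\Phi(q):=\int_0^{\rho'}e^{q(\rho'-\sigma)}a(\sigma)\,d\sigma
\]
is entire of exponential type, and it is bounded for $\Re q\leq0$. For $\Re q>0$ it equals
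\[
e^{q\rho'}qR_f(iq)-\int_{\rho'}^\infty e^{q(\rho'-\sigma)}a(\sigma)\,d\sigma ,
\]
so by \eqref{rays} it is bounded on the rays $\arg q=\pm\pi/3$. The Phragm\'en--Lindel\"of principle, applied in sectors of opening less than $\pi$, shows that $\Phi$ is bounded, hence constant. As $\Phi(q)\to0$ when $q\to-\infty$, we get $\Phi=0$. Since $\rho'<\rho$ is arbitrary and $a$ is even, $a=0$ on $(-\rho,\rho)$.

This holds for every $\psi$. So the solution $\cos(\sigma P)f$ of the wave equation vanishes on $B(x_0,\delta)\times(-\rho,\rho)$. By Holmgren's theorem \cite[Theorem 8.6.8]{H}, a solution that vanishes on this cylinder vanishes in the double cone $|x-x_0|+|\sigma|<\rho$. At $\sigma=0$ this gives $f=0$ on $B(x_0,\rho)$, as claimed.
\end{proof}

\begin{remark}
Let $A$ be the self-adjoint realization of $(-\Delta_{\mathbb R^N})^s$ in $L^2(\Omega)$ with zero exterior data, $0<s<1/2$. Then $(O_k)$ still implies that \eqref{sys} is approximately controllable at each $T\in[\tau_k,\tau_{k+1})$. Indeed, in Step 1 of the proof of Theorem \ref{main} we may apply Theorem \ref{local} to $v(t)=e^{-tA}f$, extended by zero, with $D=\Omega$. We do not claim the other parts of Theorem \ref{main} for this operator.
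\end{remark}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{large}]
Let $s\geq1/2$, $t>0$ and $f\in L^2(\Omega)$. The series
\[
\sum_{n\geq1}e^{-t\mu_n^{2s}}\cosh(\sigma\mu_n)\langle f,e_n\rangle e_n(x)
\]
converges in $L^2(\Omega\times(-t,t))$ to a harmonic function of $(x,\sigma)$. So $e^{-tA}f$ is real analytic in $\Omega$. If it vanishes on a nonempty open set, then $f=0$. By duality, this gives the first assertion.

Suppose that $y(T;y_0,u)=0$. If $T<\tau_1$, then $y_0=0$ by injectivity. If $T\in[\tau_k,\tau_{k+1})$, then $y(\tau_k)=0$, and so the analytic function $y(\tau_k^-)$ vanishes on the nonempty open set $\Omega\setminus\overline{\omega_k}$. Hence $y(\tau_k^-)=0$. Repeating this at $\tau_{k-1},\dots,\tau_1$ gives $y_0=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dual}]
The target can be reached with a control in $\mathcal U_M$ exactly when $e^{-TA}y_0$ belongs to
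\[
\Big\{z-\sum_{j=1}^ke^{-(T-\tau_j)A}u_j:\ z\in B_r(0),\ u\in\mathcal U_M\Big\}.
\]
This set is convex and weakly compact, and its support function is $M\mathcal O_T(\varphi)+r\|\varphi\|$. The Hahn--Banach theorem gives the criterion \eqref{dual1}. The criterion is closed in $M$, so $N^*(T)$ is attained when finite. Taking the supremum over $\|y_0\|\leq1$ gives \eqref{dual2}.
\end{proof}

\end{document}
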